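# Bandits with Ranking Feedback beyond Gaussian Noise: Batched Dueling Algorithm and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we characterize the minimax regret of stochastic bandits with ranking feedback, where the learner never sees a reward and observes only the order of the arms' empirical means. Regret of order $\sqrt T$ was known only for Gaussian noise, with a large polynomial factor in the number of arms $K$. We develop an algorithm, called $\mathsf{BCD}$, which treats rankings as duels between batch averages and removes an arm once it has lost at every batch size in a window. For all sub-Gaussian noise, $\mathsf{BCD}$ has regret $\tilde{\mathcal O}(\sqrt{KT})$. For noise with a bounded $p$-th moment, $p\ge2$, it attains the minimax regret, which we show is $\Theta(K^{\frac{p-1}{2p-1}}T^{\frac{p}{2p-1}})$. For fixed $K$, we also determine the logarithms: the minimax regret is $\Theta(\sqrt T)$ for bounded rewards and $\Theta(\sqrt T\log^{1/4}T)$ for sub-Gaussian noise. These results imply that (i) with light tails, rankings are almost as useful as numerical rewards, and (ii) under any single moment bound, they are polynomially less useful.

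## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses an arm and uses the observed rewards to improve its choices. When rewards describe a person's experience, they may be impossible to measure, although the person can say which options have been better on average. Maran et al. (2024) formalized this as *bandits with ranking feedback*. Rewards and regret are as in the classic stochastic bandit, but after each pull the learner sees only the ranking of the arms by empirical mean.

**Limits of the Gaussian Analysis:** A ranking does not show how far apart two arms are, so the usual confidence intervals are unavailable. Explore-then-commit still applies and gives regret $\tilde{\mathcal O}(K^{1/3}T^{2/3})$ for sub-Gaussian noise. Maran et al. (2024) obtained $\tilde{\mathcal O}(K^4\sqrt T)$ with their $\mathsf{R\text{-}LPE}$ algorithm, whose analysis uses Brownian motion and requires Gaussian noise. This left the minimax regret open, even for rewards in $[0,1]$. Can a learner reach the classic rate $\sqrt{KT}$ from rankings alone, and for which noise distributions?

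| Noise | Previous upper bound | Lower bound (ours) | Upper bound (ours) | Fixed $K$ (ours) |
|---|---|---|---|---|
| Gaussian | $\tilde{\mathcal O}(K^4\sqrt T)$ | | $\sqrt{KT}\,\iota^2$ | |
| Bounded | $\tilde{\mathcal O}(K^{1/3}T^{2/3})$ | $\sqrt{KT}$ | $\sqrt{KT}\,\iota^2$ | $\Theta(\sqrt T)$ |
| Sub-Gaussian | $\tilde{\mathcal O}(K^{1/3}T^{2/3})$ | $\sqrt{KT}\,\iota^{1/4}$ | $\sqrt{KT}\,\iota^2$ | $\Theta(\sqrt T\log^{1/4}T)$ |
| $p$-th moment | | $K^{\frac{p-1}{2p-1}}T^{\frac p{2p-1}}$ | $K^{\frac{p-1}{2p-1}}T^{\frac p{2p-1}}$ | $\Theta(T^{\frac p{2p-1}})$ |

*Table 1: Regret under ranking feedback, up to constants, where $\iota=\log(eT/K)$. With numerical rewards, the minimax regret in each of the last three rows is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Wei and Srivastava, 2020). In particular, the lower bound for bounded rewards was already known.*

**Contributions:** We answer this question with the bounds in Table 1. Our starting point is the batched dueling idea that Zhang, Wei, and Ying (2024) introduced for reinforcement learning from human feedback. They showed that an oracle which only names the batch with the larger average identifies the action with the largest mean, without reward inference, once the batch size $M$ is of order $\Delta^{-2}$ for a gap $\Delta$. They also showed that a rare large reward makes small batches favor the wrong action.

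A ranking is a collection of such duels. Using a single batch size costs $KM+T/\sqrt M$, up to logarithms, which gives only $T^{2/3}$. We instead require an arm to lose at every batch size in a window. The resolution then improves from $1/\sqrt M$ to $\Gamma(M)/M$, where $\Gamma(M)$ is the size of the largest noise term among $M$ samples. Rare-reward instances show that this resolution is optimal. We also determine the trade-off between the worst-case and instance-dependent regret exponents for bounded rewards.

**Comparison to Maran et al. (2024):** The idea that persistent losing signals a large gap is due to Maran et al., whose algorithm tracks how often each arm leads. Our work differs in three ways: (i) our analysis uses optional stopping and allows skewed, heavy-tailed noise with different variances across arms; (ii) we duel all arms against a few heavily sampled champions, which gives the optimal power of $K$; and (iii) we prove minimax lower bounds that separate rankings from numerical rewards. Further related work is reviewed in Appendix A.

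## 2 Preliminaries

**Stochastic Bandit:** There are $K\ge2$ arms and a known horizon $T\ge K$. Each arm $i$ has an infinite i.i.d. reward sequence with mean $\mu_i\in[0,1]$, and the sequences are independent. The $N$-th pull of arm $i$ yields its $N$-th reward. We write $\hat\mu_i(N)$ for the average of its first $N$ rewards and $\Delta_i=\max_k\mu_k-\mu_i$ for its gap.

**Noise Model:** The noise $\xi$ of an arm is its reward minus its mean. We consider three classes of instances, each defined by a condition on every arm:

- *Bounded:* rewards lie in $[0,1]$.
- *Sub-Gaussian:* $\mathbb E e^{t\xi}\le e^{t^2/2}$ for all real $t$.
- *$p$-th moment:* $\mathbb E|\xi|^p\le1$, for a given $p\ge2$.

In every class the variance is at most one. Different arms may have different noise distributions.

**Ranking Feedback:** At round $t$, the learner pulls an arm $i_t$ and then observes the arms sorted by their current empirical means. Unpulled arms have empirical mean zero, and ties are broken by index. The learner may randomize, and it observes nothing else.

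**Problem Formulation:** The regret on an instance $\nu$ and the minimax regret of a class are
$$
\mathrm{Reg}_T(\nu)=\mathbb E\sum_{t=1}^T\Delta_{i_t},\qquad
\mathrm{Reg}^*_T=\inf_{\text{learners}}\ \sup_{\nu\text{ in the class}}\mathrm{Reg}_T(\nu).
$$
Throughout, $C$ denotes a universal constant that may change between occurrences. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

## 3 Main Results

The noise class enters our bounds through the following two quantities.

**Definition 1 (Jump Size).** For $m\ge1$, let $\Gamma(m)=1$ for the bounded class, $\Gamma(m)=\sqrt{2\log(2em)}$ for the sub-Gaussian class, and $\Gamma(m)=m^{1/p}$ for the $p$-th moment class.

In each case, $1\le\Gamma(m)\le2\sqrt m$ and $\Gamma(m)/\sqrt m$ is nonincreasing. If each of $\xi_1,\dots,\xi_m$ is an average of a fixed number of noise terms, then
$$
\Big\|\max_{k\le m}|\xi_k|\Big\|_2\le\Gamma(m).\tag{1}
$$
Indeed, averaging preserves the conditions $|\xi|\le 1$, $\mathbb Ee^{t\xi}\le e^{t^2/2}$ and $\|\xi\|_p\le1$. For sub-Gaussian noise, integrate the bound $\mathbb P(\max_k\xi_k^2>t)\le\min\{1,2me^{-t/2}\}$. For the moment class, use $\mathbb E\max_k|\xi_k|^p\le m$.

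**Definition 2 (Critical Batch Size).** Let $M^*\ge1$ be the unique solution of
$$
KM^*=T\,\Gamma(M^*)/M^*.
$$

We have $\sqrt{T/K}\le M^*\le2T/K$. For the three classes, $KM^*$ is respectively of order
$$
\sqrt{KT},\qquad \sqrt{KT}\log^{1/4}(eT/K),\qquad K^{\frac{p-1}{2p-1}}T^{\frac p{2p-1}}.
$$

### 3.1 Algorithm for Ranking Feedback

We now present *Batched Champion Dueling* ($\mathsf{BCD}$). It runs in sweeps, and each active arm $i$ has a rate $\rho_i$, which is the number of times it is pulled per sweep. The algorithm stops after $T$ pulls.

> **Algorithm 1: $\mathsf{BCD}$**
>
> **Input:** integers $\lambda\ge2$ and $J\ge1$.
>
> Set $M=\lambda^{J+1}$. For $1\le j\le J$, set $n_j=\lambda^{2j}$ and $m_j=M\lambda^{j-1}$. Let $R$ be the smallest power of two with $R\ge K$. Make every arm active, with $\rho_i=1$.
>
> **For** sweep $n=1,\dots,n_J$:
> 1. Pull each active arm $i$ exactly $\rho_i$ times.
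> 2. If $n=n_j$ for some $j$, set $c_j\leftarrow\mathsf{Crown}(n)$. If also $j<J$, open duel $j$.
> 3. If $n=m_j$ for some $j<J$, close duel $j$: remove every active arm $i\ne c_j$ that was ranked below $c_j$ at all checkpoints of the duel.
>
> Pull $c_J$ in all remaining rounds.

> **Algorithm 2: $\mathsf{Crown}(n)$, the champion selection sub-routine**
>
> 1. Draw $U$ uniformly from $\{1,\dots,R\}$. Let $c$ be the top-ranked active arm.
> 2. **While** $\rho_c<U$: set $U\leftarrow U-\rho_c$, pull $c$ another $\rho_cn$ times, double $\rho_c$, and let $c$ be the new top-ranked active arm.
> 3. Pull $c$ another $(R-\rho_c)n$ times, set $\rho_c\leftarrow R$, and return $c$.

A *checkpoint* is the moment after Step 1 of Algorithm 1, after a doubling, or after Step 3 of Algorithm 2. At a checkpoint in sweep $n$, every active arm $i$ has exactly $\rho_in$ pulls. Duel $j$ contains the checkpoint at which $c_j$ is returned and all later checkpoints through sweep $m_j$. Note that $n_j<m_j$ for $j<J$, that $n_J=m_J$, and that duels may overlap.

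**Persistent Dueling:** Duel $j$ targets arms whose gap is large compared with $\lambda^{-j}$. From batch size $n_j=\lambda^{2j}$ on, such an arm is likely to lose every comparison with a good champion. An arm that is better than the champion starts with a cumulative deficit of order at most $\sqrt{n_j}$. Waiting until $m_j$ makes the expected loss from removing it of order $(\sqrt{n_j}+\Gamma(m_j))/m_j$.

**Champion Selection:** The leader among $K$ arms may owe its position to an outlier. $\mathsf{Crown}$ therefore repeatedly doubles the leader's sample size. Its random budget ensures that a given arm is selected at rate $\rho$ with probability at most $\rho/R$. This factor offsets the union bound over the $K$ arms.

### 3.2 Theoretical Results

We first bound the probability that the worse arm wins a whole window of comparisons.

**Lemma 1.** *Let $0\le n\le m$, $g>0$, and $Z_k=z+\xi_{n+1}+\dots+\xi_k$, where $z$ is a constant and the $\xi_k$ are independent and centered. Then*
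$$
gm\;\mathbb P\big(Z_k\ge gk\text{ for all }n\le k\le m\big)\le z_++\mathbb E\max_{n<k\le m}|\xi_k|.
$$

**Resolution of Batched Duels:** Take $n=z=0$, and let $\xi_k$ be the difference of two arms' noise terms. By Lemma 1 and (1), an arm that is worse by $g$ wins at all batch sizes $1,\dots,M$ with probability at most $2\Gamma(M)/(gM)$. This is a sequential counterpart of the Condorcet winner lemma of Zhang, Wei, and Ying (2024, Lemma 1). The next theorem adapts their rare-reward example to show that no learner has a finer resolution.

**Theorem 1.** *Let $\nu_0$ be the instance in which arm $k$ always pays $1/k$, and let $1\le M\le T/2$ be an integer. In each class, every learner with $\mathrm{Reg}_T(\nu_0)\le KM/8$ satisfies*
$$
\sup_\nu\mathrm{Reg}_T(\nu)\ge\frac{T\,\Gamma(M)}{64M}.
$$
*Consequently, $\mathrm{Reg}_T^*\ge KM^*/64$.*

The regret of $\mathsf{BCD}$ has the same form.

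**Theorem 2.** *In each class and on every instance, $\mathsf{BCD}$ satisfies*
$$
\mathrm{Reg}_T(\nu)\le C\Big(J^2KM+T\,\frac{J^2\lambda+\Gamma(M)}{M}\Big).
$$
*With suitable $\lambda$ and $J$, this gives the following for all $T\ge K\ge2$.*

1. *For the bounded and sub-Gaussian classes, $\mathrm{Reg}^*_T\le C\sqrt{KT}\log^2(eT/K)$.*
2. *For the $p$-th moment class, $\mathrm{Reg}^*_T=\Theta\big(K^{\frac{p-1}{2p-1}}T^{\frac p{2p-1}}\big)$, with constants depending only on $p$.*

**Proof Roadmap:** For the analysis, we run all $n_J$ sweeps even if they take more than $T$ pulls. Let $c_0$ be a fixed optimal arm, and define the elimination loss
$$
\Lambda=\sum_{0\le k<j<J}(\mu_{c_k}-\mu_{c_j})_+\,\mathbf 1\{\text{duel }j\text{ removes }c_k\}.
$$
If $c_0$ is removed, we follow the champion that removed it, and so on. This shows that some active arm always has gap at most $\Lambda$. We bound $\Lambda$ by applying Lemma 1 at the opening of each duel.

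**Lemma 2.** $\mathbb E\Lambda\le C\big(J^2\lambda+\Gamma(M)\big)/M$.

Next, an arm that survives duel $j$ has gap at most $\Lambda$ plus sampling errors of order $\lambda^{-j}$. Keeping it until sweep $m_{j+1}=M\lambda^j$ thus costs about $M$ per unit of rate, beyond $\Lambda$ per pull.

**Lemma 3.** $\mathbb E\sum_{t=1}^T(\Delta_{i_t}-\Lambda)_+\le C\big(J^2KM+T\lambda/M\big)$.

Theorem 2 follows by adding the two contributions. All proofs are in Appendix B.

**Connection to Classical Bandits:** With numerical rewards, a bounded second moment already allows regret $\mathcal O(\sqrt{KT})$ (Wei and Srivastava, 2020). With rankings, the same assumption gives $\Theta(K^{1/3}T^{2/3})$, and the exponent of $T$ exceeds $1/2$ for every finite $p$. The difference comes from the missing scale. A learner who sees rewards can quickly abandon an arm that is far behind. A learner who sees rankings cannot distinguish that arm from one that is barely behind and has a rare large reward.

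## 4 Sharp Rates for a Fixed Number of Arms

In this section, we remove the logarithmic gap when $K$ is fixed. *Batched All-Pairs Dueling* ($\mathsf{BAPD}$) uses the schedule of Algorithm 1 with $\lambda=2$, keeps every rate equal to one, and selects no champions. After sweep $m_j$, for $1\le j\le J$, it performs *test $j$*: it simultaneously removes every active arm $v$ for which some active arm $c$ was ranked above $v$ after each of the sweeps $n_j,\dots,m_j$. The top-ranked active arm always survives. Since $n_J=m_J$, one arm remains after test $J$, and it is pulled from then on.

**Theorem 3.** *In each class and on every instance, $\mathsf{BAPD}$ satisfies*
$$
\mathrm{Reg}_T(\nu)\le C\Big(K^{3/2}M+K^2T\,\frac{\Gamma(M)}M\Big).
$$
*Hence, for fixed $K$, the minimax regret is $\Theta(\sqrt T)$ for the bounded class and $\Theta(\sqrt T\log^{1/4}T)$ for the sub-Gaussian class. In these two classes, if $\Delta_{\min}$ is the smallest positive gap, then also*
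$$
\mathrm{Reg}_T(\nu)\le CK^{3/2}M+2K^2JT\,e^{-M\Delta_{\min}^2/4}.
$$

The proof refines Lemma 1 to show that, for a fixed pair of arms, the losses from different windows form a two-sided geometric series.

**Instance Dependence:** Maran et al. (2024) showed that no learner is optimal in both the worst-case and the instance-dependent sense. For bounded rewards, our results determine the attainable exponents.

**Corollary 1.** *Fix $K$, $\alpha\in(0,1)$ and $\beta\in[1/2,1)$. In the bounded class, there is a learner with worst-case regret $\mathcal O(T^\beta)$ and regret $\mathcal O(T^\alpha)$ on each fixed instance if and only if $\alpha+\beta\ge1$.*

The proofs are in Appendix C.

## 5 Conclusion

We used batched duels to characterize the minimax regret of bandits with ranking feedback. The rate is set by the batch size that balances exploration against the value of an undiscovered rare reward. Our bounds match up to constants for every moment class, and for bounded and sub-Gaussian noise when $K$ is fixed. For the latter two classes with growing $K$, a factor of at most $\log^2(eT/K)$ remains. Our algorithms use the horizon, and the optimal tuning for heavy tails uses $p$.

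## A Related Work

**Ranking Feedback:** Besides the results discussed above, Maran et al. (2024) ruled out logarithmic instance-dependent regret, and sublinear regret against adversarial rewards. Liu et al. (2026) studied adversarial utilities with Plackett–Luce rankings. Their time-average model contains ours as a stochastic, zero-temperature limit, but their positive results concern positive temperature.

**Batched Comparisons:** Dueling bandits (Yue et al., 2012) define the best arm through preference probabilities. Zhang, Wei, and Ying (2024) used batches to align those probabilities with expected rewards, and Zhang and Ying (2025) extended the approach to unknown link functions. Both papers compare fresh batches, whereas ranking feedback forces each batch to contain all earlier samples of its arm. Sub-sampling algorithms (Baransi et al., 2014; Baudry et al., 2020) also duel batch averages, but need access to stored rewards.

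**Probabilistic Tools:** Bounding persistence probabilities by optional stopping is classical; see Aurzada and Simon (2015) for a survey of persistence. Lemmas 1 and 7 use this technique in a form that is uniform over our noise classes. Lemma 4 is a truncation estimate of Hsu–Robbins (1947) type. Avoiding a union bound by giving more samples to fewer arms goes back to median elimination (Even-Dar et al., 2006).

## B Proofs of the Main Results

We first record three facts used in the analysis of $\mathsf{BCD}$. Define
$$
Y_i(N)=\sup_{N'\ge N}|\hat\mu_i(N')-\mu_i|,\qquad
A_j=Y_{c_0}(n_j)+\max_iY_i(Rn_j),
$$
$$
X_{i,j}=\sum_{\rho\in\{1,2,4,\dots\}}\rho\,\big(Y_i(\rho n_j)-\lambda^{-j}\big)_+.
$$
These quantities depend only on the reward sequences.

**Lemma 4.** *We have $\mathbb EY_i(N)^2\le4/N$, $\ \mathbb EA_j\le4\lambda^{-j}$, and $\mathbb EX_{i,j}\le C\lambda^{-j}$.*

**Lemma 5.** *The following hold in every run.*

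1. *Rates are powers of two, at most $R$, and their sum over all $K$ arms never exceeds $5KJ$.*
2. *For $1\le j<J$, the champion $c_j$ is active throughout duel $j$ and survives it. Duel $j$ does not remove an arm whose rate changes after the duel opens.*
3. *At every checkpoint in a sweep $n\ge n_j$, some active arm has gap at most $\Lambda$ and empirical mean within $A_j$ of its true mean.*

Let $Q_j=Y_{c_j}(\rho n_j)$, where $\rho$ is the rate of $c_j$ just before Step 3 of the call to $\mathsf{Crown}$ in sweep $n_j$.

**Lemma 6.** *For $1\le j\le J$, we have $\Delta_{c_j}\le\Lambda+A_j+Q_j$ and $\mathbb EQ_j\le C\lambda^{-j}$.*

### B.1 Proof of Lemma 1

Call the event $E$. It is empty if $z<gn$, so assume $z\ge gn$. Let $\tau$ be the first $k\in(n,m]$ with $Z_k<gk$, or $m$ if there is none. Let $\xi^*=\max_{n<k\le m}|\xi_k|$.

On $E$ we have $Z_\tau\ge gm$. Outside $E$ we have $Z_{\tau-1}\ge0$, so $Z_\tau\ge-\xi^*$. Optional stopping gives
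$$
z=\mathbb EZ_\tau\ge gm\,\mathbb P(E)-\mathbb E\xi^*.\qquad\blacksquare
$$

### B.2 Proof of Theorem 1

Every suboptimal arm of $\nu_0$ has gap at least $1/2$. Thus some arm $i\ge2$ is pulled at most $KM/(4(K-1))\le M/2$ times in expectation under $\nu_0$. With probability at least $1/2$, it is pulled at most $M$ times. This event depends only on the learner's internal randomness.

Set
$$
q=\frac1{2M},\qquad L=\frac{\Gamma(M)}2,\qquad\eta=\frac{qL}{2K},
$$
and note that $qL\le1/2$. In the instance $\nu$, arm $k$ pays $1/2-(k-1)\eta>0$. On each pull, arm $i$ also pays an independent bonus $L$ with probability $q$. All means lie in $[0,1]$, and every arm other than $i$ has gap at least $qL/2=\Gamma(M)/(8M)$.

We check that $\nu$ belongs to the class. Its only nonzero noise is $\xi=L(B-q)$, where $B$ is Bernoulli with mean $q$.

- *Bounded:* here $L=1/2$, so all rewards lie in $[0,1]$.
- *$p$-th moment:* $\mathbb E|\xi|^p\le L^p\,\mathbb E(B-q)^2\le L^pq\le1$.
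- *Sub-Gaussian:* the Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) states that
$$
\log\mathbb Ee^{t(B-q)}\le\frac{(1-2q)\,t^2}{4\log((1-q)/q)},
$$
with value $t^2/8$ at $q=1/2$. Since $-\log(1-q)\le2q\log(1/q)$ for $q\le1/2$, the right side is at most $t^2/(4\log(1/q))$. The claim follows from $L^2=\frac12\log(2eM)\le2\log(1/q)$.

Run the learner on $\nu_0$ and $\nu$ with the same internal randomness. Until the first bonus, both runs show the same rankings: the pulled arms in index order, followed by the unpulled arms. The first $M$ rewards of arm $i$ contain no bonus with probability at least $1-Mq=1/2$, independently of the internal randomness. Hence, with probability at least $1/4$, the runs coincide and arm $i$ is pulled at most $M\le T/2$ times. Therefore
$$
\mathrm{Reg}_T(\nu)\ge\frac14\cdot\frac T2\cdot\frac{\Gamma(M)}{8M}.
$$

Finally, take $M=\max\{1,\lfloor M^*/2\rfloor\}$, so that $M^*/4\le M\le\min\{M^*,T/2\}$. The instance $\nu_0$ belongs to every class, and $\Gamma(m)/m$ is nonincreasing. Thus
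$$
\mathrm{Reg}_T^*\ge\min\Big\{\frac{KM}8,\frac{T\Gamma(M)}{64M}\Big\}\ge\frac{KM^*}{64}.\qquad\blacksquare
$$

### B.3 Proof of Theorem 2

Since $\Delta_{i_t}\le\Lambda+(\Delta_{i_t}-\Lambda)_+$, the general bound follows from Lemmas 2 and 3.

For part 1, take $\lambda=2$ and the smallest $J\ge1$ with $2^{J+1}\ge\sqrt{T/K}$. Then $\sqrt{T/K}\le M\le4\sqrt{T/K}$, $J\le C\log(eT/K)$, and $\Gamma(M)\le C\sqrt J$. Substituting gives the claim.

For part 2, take $J=\lceil p\rceil-1$ and $\lambda=\max\{2,\lceil(M^*)^{1/\lceil p\rceil}\rceil\}$. Then $M^*\le M\le2^{\lceil p\rceil}M^*$ and $\lambda=M^{1/\lceil p\rceil}\le\Gamma(M)$. The regret is therefore at most $KM^*+T\Gamma(M^*)/M^*=2KM^*$, times a constant depending only on $p$. Theorem 1 gives the matching lower bound. $\blacksquare$

### B.4 Proof of Lemma 4

Sample means of i.i.d. variables form a reverse martingale, so Doob's inequality gives $\mathbb EY_i(N)^2\le4/N$. Consequently,
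$$
\mathbb EA_j\le\frac2{\sqrt{n_j}}+\sqrt{\frac{4K}{Rn_j}}\le4\lambda^{-j}.
$$

For the last claim, write $n=n_j$ and $x=n^{-1/2}=\lambda^{-j}$, and fix $N=\rho n$. Split each noise term of arm $i$ as $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the centered versions of $\xi\mathbf 1\{|\xi|\le Nx\}$ and $\xi\mathbf 1\{|\xi|>Nx\}$. Let $Y'$ and $Y''$ be the corresponding suprema of absolute sample means over sample sizes at least $N$. Since $(y-a)_+\le y^r/a^{r-1}$ for $y\ge0$, $a>0$ and $r\ge1$,
$$
(Y_i(N)-x)_+\le(Y'-x/2)_++(Y''-x/2)_+\le\frac{8(Y')^4}{x^3}+\frac{\sqrt2\,(Y'')^{3/2}}{x^{1/2}}.
$$
Doob's inequality and expansion of the fourth moment give
$$
\mathbb E(Y')^4\le C\big(N^{-2}+N^{-3}\,\mathbb E[\xi^4;|\xi|\le Nx]\big).
$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_k\zeta_k|^r\le2\sum_k\mathbb E|\zeta_k|^r$ for independent centered $\zeta_k$ and $1\le r\le2$. Together with Doob's inequality, it gives
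$$
\mathbb E(Y'')^{3/2}\le CN^{-1/2}\,\mathbb E\big[|\xi|^{3/2};|\xi|>Nx\big].
$$
Combining the three displays,
$$
N\,\mathbb E(Y_i(N)-x)_+\le\frac C{Nx^3}+\frac Cx\,\mathbb E\Big[\xi^2\min\Big\{\Big(\frac{|\xi|}{Nx}\Big)^2,\Big(\frac{Nx}{|\xi|}\Big)^{1/2}\Big\}\Big].
$$
Sum over $N=n,2n,4n,\dots$. For each $\xi\ne0$, the minima are dominated by two geometric series with bounded sum. The total is thus at most $C/(nx^3)+C/x\le C/x$. Dividing by $n$ gives $\mathbb EX_{i,j}\le Cx$. $\blacksquare$

### B.5 Proof of Lemma 5

*Part 1.* A rate is doubled only if it is smaller than $U\le R$, so rates remain powers of two bounded by $R$. In one call to $\mathsf{Crown}$, the doublings add less than $R$ to the total rate, and so does Step 3. The total is at most $K+2RJ\le5KJ$.

*Part 2.* We use induction on $j$. The arm $c_j$ is active when it is selected. Suppose that a duel $k<j$ is still open at that time. Then $c_k$ is active by induction, and $c_j$ is the top-ranked active arm at a checkpoint of duel $k$. So $c_j$ equals $c_k$ or is ranked above it, and duel $k$ does not remove $c_j$. Duel $j$ does not remove its own champion, and later duels close after sweep $m_j$.

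For the second statement, a rate changes only when its arm is top-ranked among the active arms at a checkpoint. If this happens during duel $j$, the arm equals $c_j$ or is ranked above it.

*Part 3.* Maintain a reference arm, initially $c_0$. Whenever a duel $l$ removes the reference arm $c_k$, replace it by $c_l$. By part 2, $l>k$ and $c_l$ is active. Each replacement increases the gap by at most a distinct term of $\Lambda$, so the reference arm always has gap at most $\Lambda$.

At a checkpoint in a sweep $n\ge n_j$, the reference arm is either $c_0$, with at least $n_j$ pulls, or a champion of rate $R$, with at least $Rn_j$ pulls. In both cases its empirical mean is within $A_j$ of its true mean. $\blacksquare$

### B.6 Proof of Lemma 6

At the checkpoint where it is selected, $c_j$ is the top-ranked active arm and its empirical mean is within $Q_j$ of $\mu_{c_j}$. Comparing it with the arm from Lemma 5(3) gives $\Delta_{c_j}\le\Lambda+A_j+Q_j$.

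Now condition on all reward sequences and on the draws of $U$ in earlier calls. Let $(a_1,r_1),(a_2,r_2),\dots$ be the successive leaders and their rates when the current call starts with $U=R$. This list is now deterministic. Its pairs are distinct, because an arm's rate doubles between its appearances.

For a general initial value of $U$, the call selects the first pair $s$ with $r_1+\dots+r_s\ge U$. Pair $s$ is therefore selected with probability at most $r_s/R$. The conditional expectation of $Q_j$ is at most
$$
\lambda^{-j}+\sum_s\frac{r_s}R\big(Y_{a_s}(r_sn_j)-\lambda^{-j}\big)_+\le\lambda^{-j}+\frac1R\sum_{i=1}^KX_{i,j}.
$$
Lemma 4 and $K\le R$ complete the proof. $\blacksquare$

### B.7 Proof of Lemma 2

Fix $0\le k<j<J$. Let $\mathcal F$ be the history at the opening of duel $j$, including the rewards drawn so far. Write $v=c_k$, $c=c_j$ and $g=\mu_v-\mu_c$, and let $\rho$ be the rate of $v$ at that time. These are all $\mathcal F$-measurable. The corresponding term of $\Lambda$ vanishes unless $v$ is active and $g>0$, so assume both.

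Using the infinite reward sequences, define for $n\ge n_j$
$$
Z_n=n\big[(\hat\mu_c(Rn)-\mu_c)-(\hat\mu_v(\rho n)-\mu_v)\big].
$$
The value $Z_{n_j}$ is $\mathcal F$-measurable. It satisfies $|Z_{n_j}|\le2n_jA_j$, because $v$ is $c_0$ or has rate $R$.

Given $\mathcal F$, the unused rewards are independent with their original distributions. The increments of $Z$ are therefore i.i.d. and centered, and each is a difference of two averages of noise terms. By (1), the largest absolute increment up to $m_j$ has conditional expectation at most $2\Gamma(m_j)$.

If duel $j$ removes $v$, then by Lemma 5(2) its rate equals $\rho$ throughout the duel. Hence $\hat\mu_c(Rn)\ge\hat\mu_v(\rho n)$, that is, $Z_n\ge gn$, for all $n_j\le n\le m_j$. Applying Lemma 1 conditionally on $\mathcal F$ and then taking expectations, this term of $\Lambda$ has mean at most
$$
\frac{2n_j\,\mathbb EA_j+2\Gamma(m_j)}{m_j}\le\frac{8\lambda}M+2\lambda^{-(j-1)/2}\,\frac{\Gamma(M)}M.
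$$
Here we used Lemma 4 and the monotonicity of $\Gamma(m)/\sqrt m$. Summing over $k<j<J$ proves the lemma, since $\sum_{j\ge1}j\,2^{-(j-1)/2}<\infty$. $\blacksquare$

### B.8 Proof of Lemma 3

By Lemmas 4 and 6, the pulls of $c_J$ after the last sweep contribute at most
$$
T\,\mathbb E(A_J+Q_J)\le CT\lambda^{-J}=CT\lambda/M.
$$

For the pulls made during the sweeps, define
$$
G=1+\sum_{j=1}^J\lambda^j(2A_j+Q_j),\qquad\text{so that}\qquad\mathbb EG\le CJ.
$$
Fix an arm $i$ with final rate $\bar\rho_i$. Its last sweep is $m_{j+1}$ for some $j\in\{0,\dots,J-1\}$, so it receives $\bar\rho_iM\lambda^j$ pulls during the sweeps. We claim that, in every run,
$$
\bar\rho_i\lambda^j(\Delta_i-\Lambda)_+\le\bar\rho_iG+2\sum_{l=1}^J\lambda^lX_{i,l}.\tag{2}
$$

**Case 1:** $j=0$. The claim follows from $\Delta_i\le1\le G$.

**Case 2:** $j\ge1$ and $i=c_k$ for some $k\ge j$. Lemma 6 gives $\lambda^j(\Delta_i-\Lambda)_+\le\lambda^k(A_k+Q_k)\le G$.

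**Case 3:** $j\ge1$ and $i\ne c_k$ for all $k\ge j$. Then $i$ survives duel $j$, and after that duel opens its rate can change only by doubling.

If such a doubling occurs, consider the last one. At the preceding checkpoint, $i$ is the top-ranked active arm and has at least $\bar\rho_in_j/2$ pulls. Lemma 5(3) gives
$$
\Delta_i\le\Lambda+A_j+Y_i(\bar\rho_in_j/2).
$$
If no such doubling occurs, $i$ has rate $\bar\rho_i$ throughout duel $j$ and is ranked above $c_j$ at one of its checkpoints. Lemma 6 gives
$$
\Delta_i\le\Delta_{c_j}+A_j+Y_i(\bar\rho_in_j)\le\Lambda+2A_j+Q_j+Y_i(\bar\rho_in_j).
$$
In both situations, $(\Delta_i-\Lambda)_+\le2A_j+Q_j+Y_i(\rho n_j)$ for some $\rho\in\{1,2,4,\dots\}$ with $\rho\ge\bar\rho_i/2$. Moreover,
$$
\bar\rho_iY_i(\rho n_j)\le\bar\rho_i\lambda^{-j}+2\rho\big(Y_i(\rho n_j)-\lambda^{-j}\big)_+\le\bar\rho_i\lambda^{-j}+2X_{i,j}.
$$
This proves (2).

Multiply (2) by $M$ and sum over $i$. By Lemmas 4 and 5(1), the expected contribution of the sweeps is at most
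$$
M\Big(5KJ\,\mathbb EG+2\sum_{i,l}\lambda^l\,\mathbb EX_{i,l}\Big)\le CJ^2KM.\qquad\blacksquare
$$

## C Proofs for a Fixed Number of Arms

The following refinement of Lemma 1 shows that a window contributes substantially only when the gap is comparable to the standard error at its end.

**Lemma 7.** *Let $Z_k=\xi_1+\dots+\xi_k$, where the $\xi_k$ are i.i.d. and centered with variance $\sigma^2\in(0,\infty)$. For $1\le n\le m$ and $g>0$, set*
$$
\gamma=\Big\|\max_{k\le m}|\xi_k|\Big\|_2,\qquad h=\sigma\sqrt n+\gamma,\qquad u=\frac{g\sqrt m}\sigma.
$$
*Then*
$$
g\,\mathbb P\big(Z_k\ge gk\text{ for all }n\le k\le m\big)\le\frac{9h}m\min\{u,1/u\}.
$$

### C.1 Proof of Theorem 3

Run all sweeps regardless of $T$, and let $b$ be the final arm. Let $N_i$ be the number of pulls of arm $i$ during the sweeps. Then
$$
\mathrm{Reg}_T(\nu)\le2T\,\mathbb E\Delta_b+\sum_i\Delta_i\,\mathbb E\big[N_i\mathbf 1\{\Delta_i>2\Delta_b\}\big].\tag{3}
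$$

**The final arm.** Let $E_j(v,c)$ be the event that $\hat\mu_c(n)\ge\hat\mu_v(n)$ for all $n_j\le n\le m_j$. Being ranked above another arm throughout a window is a strict partial order. So every arm removed by a test was ranked below some survivor of that test throughout its window. Starting from an optimal arm and passing to such a survivor at each removal, we arrive at $b$. Therefore
$$
\Delta_b\le\sum_{v,c:\,\mu_v>\mu_c}(\mu_v-\mu_c)\sum_{j=1}^J\mathbf 1\{E_j(v,c)\}.
$$

Fix such a pair, let $g=\mu_v-\mu_c$, and let $\xi_k$ be the $k$-th noise term of $c$ minus that of $v$. Its variance satisfies $\sigma^2\le2$. If $\sigma=0$, the events have probability zero. Otherwise, apply Lemma 7 to each window. By (1),
$$
\frac{h_j}{m_j}\le\frac{\sqrt2\cdot2^j+2\Gamma(m_j)}{m_j}\le\frac{5\Gamma(M)}M.
$$
The numbers $u_j=g\sqrt{m_j}/\sigma$ form a geometric sequence with ratio $\sqrt2$, so $\sum_j\min\{u_j,1/u_j\}\le7$. Summing over pairs gives $\mathbb E\Delta_b\le CK^2\Gamma(M)/M$.

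**The other arms.** Suppose $\Delta_i>2\Delta_b$ and arm $i$ survives test $j$. Since $b$ is always active, $i$ was ranked above $b$ after some sweep $n\ge n_j$. Hence $\max_aY_a(n_j)\ge\Delta_i/4$. By Lemma 4, this has probability at most $64K/(2^j\Delta_i)^2$. Since
$$
N_i\le M+\sum_{j<J}M2^j\,\mathbf 1\{i\text{ survives test }j\},
$$
the $i$-th summand in (3) is at most
$$
M+M\sum_{j\ge1}\min\Big\{2^j\Delta_i,\frac{64K}{2^j\Delta_i}\Big\}\le C\sqrt K\,M.
$$
This proves the first bound of the theorem.

Now take the smallest $J\ge1$ with $M=2^{J+1}\ge M^*$, so that $M\le4M^*$. For fixed $K$, the regret is $\mathcal O(M^*)$, which matches Theorem 1.

**The instance-dependent bound.** If $\Delta_b>0$, the chain above passes from an optimal arm $v$ to a suboptimal arm $c$ at some test $j$. In particular, $\hat\mu_c(m_j)\ge\hat\mu_v(m_j)$. For bounded or sub-Gaussian noise and fixed $(v,c,j)$, the Chernoff bound shows that this has probability at most $e^{-M\Delta_{\min}^2/4}$. A union bound gives $\mathbb E\Delta_b\le K^2Je^{-M\Delta_{\min}^2/4}$, and substituting into (3) completes the proof. $\blacksquare$

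### C.2 Proof of Lemma 7

Call the event $E$, let $\xi^*=\max_{k\le m}|\xi_k|$, and let $\tau$ be the first $k\ge n$ with $Z_k<gk$. Consider any stopping time $t$ with $n\le t\le\min\{\tau,m\}$. If $t>n$, then $Z_{t-1}\ge g(t-1)\ge0$. So in all cases $(Z_t)_-\le|Z_n|+\xi^*$, and Wald's identities give
$$
\mathbb E(Z_t)_+=\mathbb E(Z_t)_-\le h,\qquad\mathbb EZ_t^2=\sigma^2\,\mathbb Et.\tag{4}
$$

**Case 1:** $u\ge1$. Take $t=\min\{\tau,m\}$. When $t>n$,
$$
g(t-n)\le g(t-1)\le Z_{t-1}\le(Z_t)_++\xi^*.
$$
Hence $\mathbb Et\le n+2h/g$. On $E$ we have $Z_t\ge gm$, so (4) gives
$$
g\,\mathbb P(E)\le\frac{\sigma^2(n+2h/g)}{gm^2}=\frac{\sigma n}{um^{3/2}}+\frac{2h}{u^2m}\le\frac{3h}{um}.
$$

**Case 2:** $u<1$. Put $a=\sigma\sqrt m$. Since $g/a=u/m$, it suffices to show $\mathbb P(E)\le9h/a$. This is trivial if $h\ge a$, so assume $h<a$.

Let $t$ be the minimum of $\tau$, $m$, and the first $k\ge n$ with $Z_k\ge a$. On $E$, either $Z_t\ge a$ or $t=m$. By (4), $\mathbb P(Z_t\ge a)\le h/a$.

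If $t>n$, then $0\le Z_{t-1}<a$, so $|Z_t|\le a+\xi^*$. Considering $\xi^*\le a$ and $\xi^*>a$ separately gives $Z_t^2\le2a|Z_t|+4(\xi^*)^2$. Including the possibility $t=n$, we obtain from (4)
$$
\sigma^2\,\mathbb Et\le\sigma^2n+4ah+4\gamma^2\le4h^2+4ah\le8ah.
$$
Therefore $\mathbb P(t=m)\le\mathbb Et/m\le8h/a$, and $\mathbb P(E)\le9h/a$. $\blacksquare$

### C.3 Proof of Corollary 1

Suppose $\alpha+\beta\ge1$, and run $\mathsf{BAPD}$ with $M=\Theta(T^{1-\beta})$. The first bound in Theorem 3 is $\mathcal O(T^{1-\beta}+T^\beta)=\mathcal O(T^\beta)$. On a fixed instance, the second bound is $\mathcal O(T^{1-\beta})=\mathcal O(T^\alpha)$.

Conversely, suppose $\mathrm{Reg}_T(\nu_0)\le C_0T^\alpha$ for a constant $C_0>0$. For large $T$, the integer $M=\lceil8C_0T^\alpha/K\rceil$ is at most $T/2$. Theorem 1 then gives worst-case regret at least $T/(64M)=\Omega(T^{1-\alpha})$, so $\beta\ge1-\alpha$. $\blacksquare$
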